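# A Short Proof of the Chain of Probabilistic Teaching Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ferri, Hernández-Orallo and Telle introduced a probabilistic model of machine teaching, and placed its teaching dimensions in a chain that runs from a matching lower bound to the non-clashing teaching dimension. We give a short, self-contained proof of this chain. Its two substantial links, one for sampling with replacement and one for sampling without, are read off from a single urn whose heavy elements are drawn before its light ones. We also correct the statement in a degenerate case caused by the empty witness. The same urn gives more than the chain: on non-redundant classes, sampling without replacement attains the matching lower bound.

## 1. Introduction

How many examples does a teacher need when the learner always guesses the most probable concept? The answer depends on the distribution that the two share. Ferri, Hernández-Orallo and Telle [1, 2] consider two options. The first is an arbitrary joint distribution on concepts and witnesses, where a witness is a collection of examples. It leads to the joint distribution teaching dimension $JDTD$. The second is a distribution on concepts and single examples, extended to witnesses by sampling. It leads to the sampling teaching dimension $STD$.

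Their main result compares these parameters with a lower bound $LBTD$, defined by matchings, and with the non-clashing teaching dimension $NCTD$. It is shown in Figure 1. The superscript $+$ refers to sets of positive examples, and $++$ to multisets.

$$\boxed{LBTD^{++}=JDTD^{++}<STD^{++}\le LBTD^{+}=JDTD^{+}<STD^{+}\le NCTD^{+}}$$

*Figure 1: The chain. The sign $<$ means that $\le$ always holds and is strict for some class.*

Call the set of examples consistent with a concept its *support*. With the definitions of Sections 2–4, we prove the following.

**Theorem 1.** *The relations in Figure 1 hold, where the link $STD^{++}\le LBTD^+$, and only that link, assumes that no singleton is the support of exactly two concepts.*

*A uniform prior suffices for both equalities and for $STD^+\le NCTD^+$. If some optimal matching for $LBTD^+$ avoids the empty witness, then $STD^{++}\le LBTD^+$ also holds with a uniform prior, and without the assumption.*

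The two qualifications on $STD^{++}\le LBTD^+$ do not appear in [1]. We show in Section 5 that the statement is false without them. Both disappear if witnesses are required to be non-empty.

Our contributions are as follows:

- We derive both upper bounds on $STD$ from one short lemma about urns (Lemma 3). It replaces the two case analyses and the estimates in [1, Propositions 6 and 8].
- We deduce from the same lemma that $STD^+=LBTD^+$ whenever distinct concepts have distinct supports (Corollary 7).
- We simplify the algorithm for $LBTD^+$ in [1, Theorem 10], and show that it can be made polynomial on all classes, which was left open there (Theorem 8).

## 2. Matchings and Probabilities in MT

Let $C$ be a finite class of at least two concepts over a finite set $X$ of ground elements. Each $c\in C$ has a non-empty support $X_c\subseteq X$. As in [1], different concepts may have the same support, as biased coins do. A *witness* is a subset of $X$ in the $+$ setting and a finite multiset over $X$ in the $++$ setting. It may be empty, and its size counts multiplicities. We write $c\models w$ if every element of $w$ lies in $X_c$.

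A *matching* is an injective map $T$ from concepts to witnesses with $c\models T(c)$ for every $c$. Its *order* is $\max_c|T(c)|$. Throughout, a minimum over the empty set is $\infty$.

In the model of Goldman and Kearns [3], a witness must rule out every concept but the target. Goldman and Mathias [4] weakened this to a requirement of collusion-freeness, which Kirkpatrick, Simon and Zilles [6] characterised as follows. A matching is *non-clashing* if no two distinct concepts $c,d$ satisfy both $c\models T(d)$ and $d\models T(c)$. The least order of a non-clashing matching into sets is $NCTD^+(C)$.

The closest work to [1, 2] is that of Simon and Telle [7]. For $0,1$-labelled examples, they characterise the sampling dimensions by matchings and compute them in polynomial time. The resulting matching numbers are studied further in [8]. With labelled examples all supports have the same size, whereas here they may be nested or equal. Simon and Telle also observe that a learner with a uniform prior cannot use the empty witness, and we follow them in handling that witness through the prior.

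Our proof borrows three further ideas. Concentrating the distribution of $c$ on $T(c)$ is the idea of [1]. The preference of sampling for the smallest set containing the data is the size principle of Tenenbaum and Griffiths [9]. Removing zero probabilities by continuity is the $\varepsilon$-shift of [7, Section 3.1].

Without replacement, the $\varepsilon$-shift lemma requires that no witness be larger than the smallest support of the limiting distributions. For distributions concentrated on the sets $T(c)$, this forces all witnesses to have the same size. We take the limit of the whole sampling process instead. That limit still makes sense after $T(c)$ has been exhausted, and it can be analysed by inspection.

## 3. Witness Joint Distributions

A *witness joint distribution* is a distribution $p$ on pairs $(c,w)$ that is positive exactly when $c\models w$. A witness $w$ *identifies* $c$ if $p(c,w)>p(d,w)$ for all $d\ne c$, that is, if $c$ alone has the largest posterior. The *teaching dimension* of $p$ is the least $k$ such that every concept is identified by a witness of size at most $k$.

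**Definition 1.** *In either setting, $JDTD(C)$ is the least teaching dimension of a witness joint distribution, and $LBTD(C)$ is the least order of a matching.*

For the equalities in Figure 1, it is enough that each concept spend more than half of its probability on its own witness.

**Proposition 2.** *In either setting, $JDTD(C)=LBTD(C)$, and a uniform prior suffices.*

*Proof.* A witness identifies at most one concept $c$, and then $p(c,w)>0$, so $c\models w$. Any choice of identifying witnesses is therefore a matching, and $LBTD\le JDTD$.

Conversely, let $T$ be a matching. Let $\nu_c$ be any distribution that is positive exactly on the countably many witnesses consistent with $c$. Take the uniform prior and put
$$p(w\mid c)=\tfrac23\,\mathbf 1[w=T(c)]+\tfrac13\,\nu_c(w).$$
The witness $T(c)$ has likelihood at least $2/3$ under $c$ and at most $1/3$ under any other concept, so it identifies $c$. $\square$

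## 4. Witness Sampling Composition as an Urn Model

A *ground joint distribution* $q$ consists of a positive prior $q(c)$ and, for each concept, a distribution $q(\cdot\mid c)$ that is positive exactly on $X_c$. View $c$ as an urn holding the elements of $X_c$, with weights proportional to $q(\cdot\mid c)$. Each draw selects an element in the urn with probability proportional to its weight. Draws are made without replacement for sets, and with replacement for multisets.

Let $P_c(w)$ be the probability that the first $|w|$ draws form $w$. In particular, $P_c(w)=0$ if $c\not\models w$. Witness Sampling Composition (WSC) defines
$$p_q(c,w)\;\propto\; r(|w|)\,q(c)\,P_c(w),$$
where $r$ is a positive distribution on sizes. Conditioning on the last draw gives the recursive form of this definition in [1, Eq. (2)]. Thus $w$ identifies $c$ exactly when
$$q(c)P_c(w)>q(d)P_d(w)\qquad\text{for all } d\ne c. \tag{1}$$

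**Definition 2.** *In either setting, $STD(C)$ is the least teaching dimension of $p_q$ over all ground joint distributions $q$.*

Given a matching $T$ into non-empty sets, we fill the urns as follows. In the urn of $c$, the elements of $T(c)$ are *heavy*, with weight $1$. The other elements of $X_c$ are *light*, with weight $\varepsilon$.

**Lemma 3.** *For all sufficiently small $\varepsilon>0$ and all $c\neq d$, these urns satisfy $P_c(T(c))>P_d(T(c))$*

1. *without replacement, provided that $T(c)\ne X_d$;*
2. *with replacement, always.*

*Proof.* As $\varepsilon\to0$, each draw becomes uniform on the heavy elements still in the urn or, if there are none, on the light ones. Every $P_d(w)$ is a finite sum of products of single-draw probabilities, so it converges to its value in this limit process. There are finitely many strict inequalities to prove, so it suffices to prove them in the limit.

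Without replacement, the urn of $d$ lists $T(d)$ in uniformly random order, and then $X_d\setminus T(d)$ in uniformly random order. The only non-empty sets that are initial segments of every such list are $T(d)$ and $X_d$. The set $T(c)$ is neither, so $P_d(T(c))<1=P_c(T(c))$.

With replacement, the urn of $d$ draws uniformly from $T(d)$. Let $k=|T(c)|$, so that $P_c(T(c))=k!/k^k$. If $P_d(T(c))\neq0$, then $T(d)$ properly contains $T(c)$, and $P_d(T(c))=k!/|T(d)|^k<k!/k^k$. $\square$

## 5. Teaching Dimension under WSC

We now prove the remaining links. The two separations have a common cause. The example for sets is the one in [1].

**Proposition 4.** *In either setting $JDTD\le STD$, and the inequality is strict for some class.*

*Proof.* The inequality holds because $p_q$ is a witness joint distribution. Call $w$ *certain* if $P_c(w)=1$ for all $c$. By (1), a certain witness can identify only the concept of largest prior.

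For sets, take four concepts with support $X=\{a,b\}$. There are four witnesses, so $JDTD^+=2$ by Proposition 2. Both $\emptyset$ and $X$ are certain, so $STD^+=\infty$.

For multisets, take three concepts with support $X=\{a\}$. Then $JDTD^{++}=2$. Every witness is certain, so $STD^{++}=\infty$. $\square$

For sets, the non-clashing condition supplies the proviso in Lemma 3.

**Proposition 5.** *$STD^+(C)\le NCTD^+(C)$, and a uniform prior suffices.*

*Proof.* Let $T$ be a non-clashing matching. Its order is at least $1$, and replacing an empty witness by a consistent singleton creates no clash. So we may assume that no witness is empty.

If $T(c)=X_d$ with $c\ne d$, then $d\models T(c)$ and $T(d)\subseteq T(c)\subseteq X_c$, which is a clash. Hence Lemma 3(1) applies to every pair. Under the uniform prior, each $T(c)$ identifies $c$. $\square$

For multisets the lemma applies directly, and only the empty witness needs attention.

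**Proposition 6.** *Let $T$ be a matching into sets, of order $\ell$. If no witness of $T$ is empty, then $STD^{++}(C)\le\ell$ with a uniform prior. Otherwise $STD^{++}(C)\le\ell$ still holds, provided that no singleton is the support of exactly two concepts.*

*Proof.* The first claim is Lemma 3(2).

Suppose that $T(c_0)=\emptyset$. We want a distribution $\mu$ with support $X_{c_0}$ that is not the uniform distribution on any $T(c)$. One exists unless $X_{c_0}=\{x\}=T(c)$ for some $c$. In that case $|X_c|\ge2$, since $\{x\}$ is not the support of exactly two concepts, and three such concepts could not be matched. We then exchange the witnesses of $c$ and $c_0$, and let $c$ play the role of $c_0$.

Use $\mu$ for $c_0$, and the urns of Lemma 3 for the other concepts. For $c\ne c_0$ and $k=|T(c)|$, the inequality of arithmetic and geometric means gives
$$P_{c_0}(T(c))=k!\prod_{x\in T(c)}\mu(x)<\frac{k!}{k^k}=\lim_{\varepsilon\to0}P_c(T(c)).$$
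Together with Lemma 3(2), this shows that every non-empty $T(c)$ identifies $c$ for small $\varepsilon$ and the uniform prior. These finitely many strict inequalities survive a slight increase in the prior of $c_0$, after which $\emptyset$ identifies $c_0$. $\square$

Propositions 2, 4, 5 and 6 complete the proof of Theorem 1.

**Remarks on the statement.** Neither qualification in Proposition 6 can be dropped. Two concepts with support $\{a\}$ have $LBTD^+=1$ but $STD^{++}=\infty$. Three concepts with supports $\{a\},\{b\},\{a,b\}$ also have $LBTD^+=1$. Under a uniform prior, however, $\emptyset$ identifies nothing, so one of the three needs a witness of size at least $2$.

The multiset separation in [1, Proposition 7] uses five concepts with support $\{a,b\}$, for which $JDTD^{++}=2$. It is valid for uniform priors: $\{x\}$ and $\{x,x\}$ then rank the concepts in the same way, so witnesses of size at most $2$ identify at most three concepts. It fails for free priors, which is why we use another example. Indeed, let the probabilities of $a$ be $0.9,0.7,0.5,0.3,0.1$, with priors proportional to $2,3,3,3,2$. The five concepts are then identified by $\{a,a\},\{a\},\{a,b\},\{b\},\{b,b\}$ respectively.

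The proviso in Lemma 3(1) is much weaker than being non-clashing. When supports are distinct, it can be met without increasing the order.

**Corollary 7.** *If distinct concepts have distinct supports, then $STD^+(C)=LBTD^+(C)$.*

*Proof.* Among the matchings of least order, choose $T$ with the most concepts satisfying $T(c)=X_c$. Suppose that $T(c)=X_d$ with $c\ne d$. Then $T(d)\subseteq X_c$, and exchanging the two witnesses increases that number. So the proviso holds for every pair.

If no witness is empty, apply Lemma 3(1). If $T(c_0)=\emptyset$, apply it with $X_{c_0}$ in place of $T(c_0)$, which preserves both injectivity and the proviso. Then increase the prior of $c_0$ slightly, so that $\emptyset$ identifies it. This proves $STD^+\le LBTD^+$, and Theorem 1 gives the converse. $\square$

## 6. Computational Complexity

Nothing in this section is needed for Theorem 1. Let $n=|C|$ and $m=|X|\ge2$, and let $C$ be given by its list of supports. In [1, Theorem 10], the value $k=LBTD^+(C)$ is computed by exponential search, with a stated running time of $O(\log k\,(n+m^k)^{5/2})$. Trying the values in increasing order already meets this bound.

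**Theorem 8.** *If $k=LBTD^+(C)=JDTD^+(C)$ is finite, it can be computed in time $O(n^{3/2}m^k)$. For every class, it can also be computed in time polynomial in $n$ and $m$.*

*Proof.* For $j=1,\dots,m$, form the consistency graph between the concepts and the sets of size at most $j$. Return the first $j$ for which all concepts can be matched, or $\infty$ if there is none.

There are at most $m^j+1$ such sets. Each non-empty one extends a smaller set by one element, so the graph can be built in time $O(nm^j)$. The algorithm of Hopcroft and Karp [5] finds a maximum matching of a bipartite graph $(V,E)$ in time $O((|V|+|E|)\sqrt s)$, where $s$ is the size of that matching. Here $s\le n$, so round $j$ takes time $O(n^{3/2}m^j)$. Summing over $j\le k$ gives the first bound.

For the second, we use a standard truncation: if a concept has more than $n$ neighbours, list only $n$ of them. This does not change the answer. Such concepts can be matched last, one at a time, and at most $n-1$ witnesses are already taken at each step. The truncated graph has at most $n^2$ edges and can be built in polynomial time. $\square$

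**Remark on the size of the probabilities.** It is noted in [1] that the ground probabilities need not be exponentially small. The same is true of our urns. Under the uniform prior their positive entries are at least $\varepsilon/(nm)$, and Lemma 3 holds for the following explicit values of $\varepsilon$. Write $w=T(c)$ and $t=|w|$, and assume $w\subseteq X_d$, since otherwise $P_d(w)=0$.

Without replacement, take $\varepsilon=1/(2m^2)$. While a heavy element remains, a draw is light with probability less than $m\varepsilon$, so $P_c(w)>1/2$. If an element of $w$ and an element of $X_d\setminus w$ have equal weight in the urn of $d$, exchanging them gives another set of the same probability, so $P_d(w)\le1/2$. Otherwise $w=X_d\setminus T(d)$, and $P_d(w)<m\varepsilon\le1/2$.

With replacement, take $\varepsilon=1/(8m)$. Let $Z_c,Z_d\in[1,m]$ be the total weights of the two urns, and let $s=|w\setminus T(d)|$. Then $Z_c<t+1$ and
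$$P_d(w)/P_c(w)=\varepsilon^s(Z_c/Z_d)^t.$$
If $s=0$, then $Z_d\ge t+1$ and the ratio is below $1$. If $s\ge1$, then $Z_d\ge t-s$ gives $(Z_c/Z_d)^{t-s}\le e^{s+1}$, so the ratio is at most $(m\varepsilon)^se^{s+1}\le(e^2/8)^s<1$.

## 7. Discussion

The urn shows where the two sampling rules differ. With replacement, every matching into non-empty sets can be taught. Without replacement, such a matching meets only one obstacle under a uniform prior: a witness may be the whole support of another concept, which then produces it with certainty. The non-clashing condition is one way to avoid this, but on non-redundant classes an exchange of witnesses avoids it too.

The gap between $JDTD^+$ and $STD^+$ is therefore due entirely to concepts with equal supports. On all other classes, Corollary 7 and Theorem 8 compute $STD^+$ in polynomial time. These statements concern the best choice of ground distribution. They do not address the question raised in [1] of computing posteriors efficiently for a given, factual one.
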